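# On the Peaks of a Gaussian Field Whose Maximum Is Double-Exponential

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a sequence of finite Gaussian fields with unit variances and arbitrary means and correlations. Suppose the maximum has a double-exponential limit on the scale $1/m$, where $m\to\infty$ is asymptotically at least the expected maximum of the centered field. This one limit is shown to determine the joint behavior of the highest peaks. Asymptotically, the peaks sit at uncorrelated sites and their sizes form a Poisson process. Their locations, recorded so as not to distinguish almost perfectly correlated sites, are independent of one another and of the sizes. No stationarity or mixing is assumed, and the result carries over to density estimates which admit a strong normal approximation. The proof also yields a positivity principle for Gaussian fields which requires no perturbation.

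## 1. Introduction

A density is estimated from a sample, and the largest error is recorded. For many estimates, this error is asymptotically double-exponential. For the histogram, Freedman and Diaconis [9] proved more: the place where the largest error occurs is asymptotically independent of its size. Their argument rests on the near independence of the cell counts. Is the second conclusion peculiar to such estimates, or is it forced by the first? And what about the second largest error, or the third? It will be shown that for nearly Gaussian errors, the double-exponential law on its usual scale settles all these questions, whatever the correlations may be.

Everything below depends on an integer $n$ which tends to infinity and is suppressed. Let $T$ be a finite set of sites. There is no restriction on its size, so $T$ may be an arbitrarily fine grid. Suppose

(1.1) the variables $Z_t$, $t\in T$, are jointly normal, with mean 0, variance 1 and correlations $q(t,t')$.

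The correlations are arbitrary. Let $m$ be a scale factor with

$$m\to\infty\quad\text{and}\quad E\max_t Z_t\le(1+o(1))\,m.\tag{1.2}$$

For instance, $m=(2\log|T|)^{1/2}$ will do if $|T|\to\infty$. The deviation at site $t$ is a random variable $Y_t$ of the form

$$Y_t=\mu_t+\sigma_tZ_t+e_t,\qquad \max_t|\sigma_t-1|\to0,\qquad m\max_t|e_t|\to0\ \text{ in probability}.\tag{1.3}$$

Here $\mu_t$ and $\sigma_t$ are constants. The $\mu_t$ represent bias, and are unrestricted. The $e_t$ represent the error in a normal approximation. The main assumption is that for some centering constant $b$ and all $x$,

$$P\{m(\max_tY_t-b)\le x\}\to G(x)=\exp(-e^{-x}).\tag{1.4}$$

When $Y=Z$, the classical normalization is $m=b\to\infty$, and then (1.2) follows from (1.4).

The sites adjacent to the maximum may all have large deviations, and they should be counted as one peak. So define the *peaks* $L_1,L_2,\dots$ as follows:

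(1.5) $L_i$ maximizes $Y_t$ among the sites $t$ with $q(t,L_j)\le\frac12$ for all $j<i$.

Ties are broken arbitrarily, and $L_i$ is arbitrary if no site is eligible. The location of site $t$ is recorded by a nonrandom label $a(t)$ in a fixed compact metric space $S$. For example, $a(t)\in[-\infty,\infty]$ could be the rescaled displacement from the mode. Call the labels *regular* if

(1.6) the distance from $a(t_n)$ to $a(t_n')$ tends to 0 whenever $q(t_n,t_n')\to1$.

(1.7) **Theorem.** *Assume* (1.1–5).

(a) *Fix $A<\infty$ and $\varepsilon>0$. With probability tending to one, any two sites $t,t'$ at which $Y\ge b-A/m$ satisfy*
$$|q(t,t')|<\varepsilon\quad\text{or}\quad q(t,t')>1-\varepsilon .$$

(b) *Suppose the labels are regular, and $a(L_1)$ converges in law to $\nu$. Then for each fixed $j$, the pairs*
$$\big(a(L_i),\ m(Y_{L_i}-b)\big),\qquad i=1,\dots,j,$$
*converge jointly in law to $(\alpha_i,-\log\Gamma_i)$, $i=1,\dots,j$. Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on the positive half-line, and the $\alpha_i$ have law $\nu$ and are independent of one another and of the $\Gamma$'s.*

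The convergence of $a(L_1)$ is no real restriction, since it always holds along subsequences. The case $j=1$ says that the location and size of the maximum are asymptotically independent. Of course, (b) implies (1.4). So under (1.1–3), the double-exponential limit and the Poisson limit are equivalent.

One step in the proof requires no limit law.

(1.8) **Theorem.** *Fix $A<\infty$ and $\varepsilon>0$. There is a function $\delta(m)$, depending only on $A$ and $\varepsilon$ and tending to 0 as $m\to\infty$, with the following property. Assume* (1.1), *let the $\mu_t$ be any constants, let $L$ maximize $\mu_t+Z_t$, and suppose $EZ_L\le m$. Then*
$$P\{\mu_t+Z_t\ge\mu_L+Z_L-A/m\ \text{ and }\ q(t,L)\le-\varepsilon\ \text{ for some } t\}\le\delta(m).$$

Theorem (1.8) is proved in Sect. 2, and Theorem (1.7) in Sect. 3. Section 4 treats bias and density estimates. Section 5 shows that neither the scale nor the form of the limit in (1.4) can be left free. No rates of convergence are obtained, and randomly shifted double-exponential limits are not covered.

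Earlier work runs mostly in the other direction. Double-exponential limits for density estimates are in [3, 9, 10, 11]. For Gaussian sequences and fields, these limits and the accompanying Poisson limits are usually derived from decay of the correlations, as in Berman's condition [2]; see [14, 21], and [1] for recent work on smooth fields. For the planar free field and for pure spherical spin glasses, Biskup and Louidor [4] and Subag and Zeitouni [23] start from model-specific information on the separation of the peaks. They then add independent noise and appeal to a theorem of Liggett [16]. The last step of Sect. 3 borrows the device of adding noise. The difference is that here the separation of the peaks, and the absence of a random intensity, are deduced from (1.4).

For general correlations, Chatterjee [6] and Ding, Eldan and Zhai [7] showed that a highly concentrated maximum implies the existence of many nearly uncorrelated high sites. Bounds on the set of near-maximizers are given by Ota [19]. These results do not identify the law of the peaks, and I know of no earlier converse like (1.7). Theorem (1.8) is a relative of Talagrand's positivity principle, which is proved after adding a perturbation to the field [20, Chap. 3]. A perturbation cannot be afforded here, since it may change the identity of the highest sites.

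The section ends with some standard tools.

(1.9) **Notation.** Write $x^+$ and $x^-$ for the positive and negative parts of $x$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\lambda=\phi/\Phi$. Then $\lambda$ is strictly decreasing and 1-Lipschitz, and $0<\lambda(x)\le1+x^-$. The letter $N$ denotes a standard normal variable, and $g$ a standard normal vector.

If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$, by Poincaré's inequality. Also, the second directional derivatives of $y\mapsto Ef(y+\sigma g)$ are at most $1/\sigma$. For convex $B$, the function $y\mapsto P\{y+\sigma g\in B\}$ is log-concave [22]. Finally, for nonempty convex $B_0,B_1$ and $0<\theta<1$, Ehrhard's inequality [8] states that
$$\Phi^{-1}P\{g\in(1-\theta)B_0+\theta B_1\}\ge(1-\theta)\,\Phi^{-1}P\{g\in B_0\}+\theta\,\Phi^{-1}P\{g\in B_1\}.$$

(1.10) **Lemma.** *Let $f_n\ge0$ be convex functions, on spaces of any dimension. Suppose $P\{f_n(g)\le C\}\to1$ for a constant $C>0$. Then $f_n(g)$ minus its median tends to 0 in probability.*

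*Proof.* Apply Ehrhard's inequality to $\{f_n\le r_n\}$ and $\{f_n\le C\}$. If $P\{f_n(g)\le r_n\}$ stays away from 0, it follows that $P\{f_n(g)\le r_n+\theta C\}\to1$. Taking $r_n$ to be the median controls the upper tail. Taking $r_n$ to be the median minus $2\theta C$ gives a contradiction along a subsequence, unless $P\{f_n(g)\le r_n\}\to0$. □

## 2. Negative Correlations

In this section, only the assumptions of (1.8) are in force. Write $Z_t=\langle s_t,g\rangle$ with unit vectors $s_t$, and put
$$V(y)=\max_t\,(\mu_t+\langle s_t,y\rangle).$$
This function is convex and 1-Lipschitz. For almost all $y$, its gradient $s(y)$ is the vector $s_t$ of a maximizing site. Abbreviate $s=s(g)$.

The step from $g$ to $g-Rs$ lowers the highest site by $R$. But it raises every site which is negatively correlated with the highest one. The plan is to show that such a step can hardly raise the maximum.

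Let $g_u$ be the stationary Ornstein–Uhlenbeck process with $g_0=g$. Its semigroup is $P_uf(y)=Ef(e^{-u}y+\sqrt{1-e^{-2u}}\,g)$. As in [6], consider
$$Q(u)=E\langle s(g_0),s(g_u)\rangle=E|P_{u/2}s(g)|^2 .$$
This is nonincreasing, with values in $[0,1]$. Note that $u\le1-e^{-2u}\le2u$ for $u\le\frac12$.

(2.1) **Lemma.** *For $R>0$ and $0<u\le\frac12$,*
$$EV(g-Rs)\le EV(g)-RQ(u)+2Ru+R^2/\sqrt u .$$

*Proof.* Put $y=g-Rs$, and let $f=P_rV$ with $r>0$. Then $f$ is smooth, convex and 1-Lipschitz, with bounded Hessian. If $V$ were smooth too, Gaussian integration by parts would give
$$E\langle g,\nabla f(y)\rangle=E\operatorname{tr}\big[\nabla^2f(y)\,(I-R\nabla^2V(g))\big]\le E\operatorname{tr}\nabla^2f(y).$$
Indeed, a product of two positive semidefinite matrices has nonnegative trace; this observation also underlies Hu's correlation inequality [12]. The inequality between the outer terms holds for the actual $V$: define $y$ using $P_\theta V$ in place of $V$, and let $\theta\to0$. Therefore
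$$\frac{d}{dr}EP_rV(y)=E\big[\operatorname{tr}\nabla^2f(y)-\langle y,\nabla f(y)\rangle\big]\ge R\,E\langle s,\nabla f(y)\rangle\ge-R,$$
and $EV(y)\le EP_uV(y)+Ru$. By Taylor's theorem and (1.9),
$$EP_uV(y)\le EV(g)-R\,E\langle s,\nabla P_uV(g)\rangle+R^2/\sqrt u .$$
Finally, $E\langle s,\nabla P_uV(g)\rangle=e^{-u}Q(u)\ge Q(u)-u$. □

(2.2) **Lemma.** *Let $0<2u\le u'\le\frac12$. Put $\Delta=Q(u)-Q(2u')$ and $w=P_us(g)$. Then*
$$E\langle s,w\rangle^-\le4\sqrt\Delta+4(u/u')^{1/4}.$$

*Proof.* Let $w_1=E(s\mid g_u)$ and $w_2=E(s\mid g_{u'})$. By reversibility and the Markov property,
$$E|w-w_1|^2=2[Q(2u)-Q(3u)]\le2\Delta,\qquad E|w_1-w_2|^2=Q(2u)-Q(2u')\le\Delta .$$
Now
$$\langle s,w\rangle=|w_2|^2+\langle s,w-w_2\rangle+\langle w_1-w_2,w_2\rangle+\langle s-w_1,w_2\rangle .$$
The two middle terms together have $L^1$ norm at most $4\sqrt\Delta$.

For the last term, compare $\langle s,w_2\rangle$ with the difference quotient
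$$X=[V(g+rw_2)-V(g)]/r,\qquad r>0.$$
By convexity, $X\ge\langle s,w_2\rangle$. Given $g_{u'}$, the vector $w_2$ is fixed, and $g$ is normal with variance at least $u'$ in each coordinate. So (1.9) gives $E[X-\langle s,w_2\rangle]\le r/(2\sqrt{u'})$.

Given both $g_u$ and $g_{u'}$, the conditional mean of $\langle s,w_2\rangle$ is $\langle w_1,w_2\rangle$. The conditional standard deviation of $X$ is at most $2\sqrt{2u}/r$, by Poincaré's inequality. Hence
$$E|\langle s-w_1,w_2\rangle|\le r/\sqrt{u'}+3\sqrt u/r .$$
Take $r=(uu')^{1/4}$. □

*Proof of Theorem* (1.8). Keep the notation of (2.2). Let $t^*$ be the maximizing site at $g_u$, and put
$$B=V(g)-E\big(\mu_{t^*}+\langle s_{t^*},g\rangle\mid g\big)\ge0 .$$
Then $EB=E\langle s(g_u),g_u-g\rangle=(1-e^{-u})EZ_L\le um$. Bound $V(g-Rs)$ from below by its term at $t^*$, and average given $g$. The result is
$$V(g-Rs)-V(g)+B+R\langle s,w\rangle\ge0 .$$
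By (2.1) at time $u'$, the mean of this nonnegative variable is at most $R\Delta+2Ru'+R^2/\sqrt{u'}+um$. Together with (2.2), this gives
$$\frac1R\,E[V(g-Rs)-V(g)]^+\le5\sqrt\Delta+2u'+\frac R{\sqrt{u'}}+\frac{um}R+4\Big(\frac u{u'}\Big)^{1/4}.\tag{2.3}$$

Take $u=\theta^2/m^2$, $R=\theta^3/m$ and $u'=\theta^8/m^2$, where $\theta\ge2$ and $m$ is large. The right side of (2.3) is at most $5\sqrt\Delta+6/\theta+2\theta^8/m^2$.

Fix a large integer $J$, and try the values $\theta_1=J$ and $\theta_{i+1}=2\theta_i^4$ for $i<J$. The corresponding intervals $[u,2u']$ are disjoint, so one of them has $\Delta\le1/J$. On the event in (1.8),
$$V(g-Rs)-V(g)\ge\varepsilon R-A/m\ge\varepsilon R/2,$$
provided $J^3\ge2A/\varepsilon$. So for large $m$, depending only on $J$, the event has probability at most
$$(2/\varepsilon)\big(5/\sqrt J+6/J+2\theta_J^8/m^2\big).$$
Let $m\to\infty$ and then $J\to\infty$. □

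The next result is not needed later. It is the positivity principle in its usual form, but with no perturbation.

(2.4) **Corollary.** *Assume* (1.1), *and let $\pi_t>0$. Given $Z$, draw sites $t$ and $t'$ independently, with probabilities proportional to $\pi_te^{\beta Z_t}$. For each $\varepsilon>0$, the unconditional probability that $q(t,t')\le-\varepsilon$ tends to 0 as $\beta\to\infty$, uniformly in $T$, $q$ and $\pi$.*

*Proof.* Take two copies of $T$, both carrying the field $Z$. Give site $t$ in copy $i$ the mean $(\log\pi_t+\gamma_{ti})/\beta$, where the $\gamma$'s are independent of $Z$ and of one another, with law $G$. The maximizers in the two copies are distributed like $t$ and $t'$. The difference between the two maxima is $1/\beta$ times a logistic variable.

For the overall maximizer $L$, integration by parts gives $EZ_L=\beta E[1-q(t,t')]\le2\beta$. Also $E(Z_L\mid\gamma)\ge0$, so $E(Z_L\mid\gamma)\le C\beta$ with probability at least $1-2/C$. Apply (1.8) given $\gamma$, with $m=C\beta$ and $A=C^2$. Let $\beta\to\infty$ and then $C\to\infty$. □

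## 3. The Proof of the Main Theorem

Assume (1.1–4). Put $\Psi(p)=p\log(1/p)$. The double-exponential law enters through the equation $G'=\Psi(G)$. The first step is to bound $\int\Psi(F)$ from below, where $F$ is the distribution function of the maximum. The bound is attained when $F=G$, so two remainder terms must vanish. One of these gives part (a). The other, together with (a), gives part (b).

Mix a very small amount of independent normal noise into each $Z_t$, and absorb the change into $e_t$. Then $Z_t=\langle s_t,g\rangle$, where the unit vectors $s_t$ are linearly independent. Put
$$x_t(y)=m\big[\langle s_t,y\rangle+(\mu_t-b)/\sigma_t\big],\qquad U(y)=\max_tx_t(y).$$
Let $L(y)$ be the maximizing site, and $s(y)=s_{L(y)}$. Since
$$m(Y_t-b)=\sigma_tx_t(g)+me_t,\tag{3.1}$$
the distribution function $F$ of $U(g)$ converges to $G$. By (1.2), and Poincaré's inequality applied to $\max Z_t$ and $\max(-Z_t)$,
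$$\big(m^{-1}\max_t|Z_t|-1\big)^+\to0\quad\text{in }L^2 .\tag{3.2}$$
The following observation is used as in Nazarov [18]:

(3.3) if site $t$ is maximal at $y$, it is maximal at $y+rs_t$ for all $r>0$.

Two correlated copies of the field will be needed. For $0<\tau<m^2$, put $v=\tau/m^2$. Let $z,\xi,\xi'$ be independent centered normal vectors with covariances $(1-v)I$, $I$, $I$, and take
$$g=z+\sqrt v\,\xi,\qquad g'=z+\sqrt v\,\xi' .$$
Write $U,L,s$ for the values at $g$, and $U',L',s'$ for those at $g'$. With $\rho=1-v$, we have $g'=\rho g+\sqrt{1-\rho^2}\,\zeta$, where $\zeta$ is standard normal and independent of $g$. Thus
$$x_t(g')=x_t(g)-\tau Z_t/m+\kappa\langle s_t,\zeta\rangle,\qquad\kappa^2=\tau(2-v).\tag{3.4}$$
In particular, the nonnegative variable $U'-x_L(g')$ has mean $\tau EZ_L/m$, which is at most $2\tau$ for large $n$. So Theorem (1.8), applied at $g'$ with $2m$ for $m$, shows that
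$$E\,q(L,L')^-\to0,\quad\text{uniformly for bounded }\tau.\tag{3.5}$$

Define $H_\tau$ and $p_t$ by
$$H_\tau(c)=P\{U\le c\mid z\},\qquad p_t(c)\,dc=P\{L=t,\ U\in dc\mid z\}.$$
Given $z$, the event $\{U\le c\}$ says that $\xi$ lies in the polyhedron
$$\{\xi:\ \langle s_t,\xi\rangle\le d_t\text{ for all }t\},\qquad d_t=[c-x_t(z)]/\sqrt\tau .\tag{3.6}$$
The Gaussian area of face $t$ is $\sqrt\tau\,p_t(c)$. The gradient of $H_\tau(c)$ in $z$ is $-m\sum_tp_t(c)s_t$. Put
$$\mathcal E_\tau(c)=\Big|\sum_tp_t(c)s_t\Big|^2\Big/H_\tau(c).$$

Realize $z$ and $g$ as the positions of a Brownian motion at times $1-v$ and 1. As $\tau$ decreases, $H_\tau(c)$ is a bounded martingale which ends at 0 or 1. Since $\Psi''(p)=-1/p$, Itô's formula gives
$$E\Psi(H_{\tau_1}(c))=\tfrac12\int_0^{\tau_1}E\,\mathcal E_\tau(c)\,d\tau .$$
This is a case of Föllmer's entropy formula; see [15]. Since $\Psi''\le-1$ and $EH_{\tau_1}(c)=F(c)$, it follows that
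$$2\Psi(F(c))\ge\operatorname{Var}H_{\tau_1}(c)+\int_0^{\tau_1}E\,\mathcal E_\tau(c)\,d\tau .\tag{3.7}$$

The variance is the first remainder term. To define the second, suppose $U'\le U$. Start at $g'$ and move in the direction $s$ until some site is about to rise above the level $U$. Let $\Theta\ge0$ be the amount by which site $L$ then falls short of that level:
$$\Theta=U-x_L(g')-\max\{r:\ U(g'+rs/m)\le U(g)\}.$$
Put $D=\langle s,\xi\rangle$, and
$$R(\tau)=E\big[\min\{1,\ \lambda(D-\Theta/\sqrt\tau)-\lambda(D)\};\ U'\le U\big]\ge0 .$$

(3.8) **Lemma.** *Fix a bounded interval $I$, and $0<\tau_0<\tau_1<\infty$. Uniformly for $\tau_0\le\tau\le\tau_1$, the variable $D$ is bounded in $L^2$, and*
$$\sqrt\tau\int_IE\,\mathcal E_\tau(c)\,dc\ge E\lambda(\sqrt\tau+N)+R(\tau)-3P\{U\notin I\}^{1/2}-o(1).$$

*Proof.* Conditioning $\xi$ on $g$ shows that $D=\sqrt v\,Z_L+\sqrt{1-v}\,N$, with $N$ independent of $g$. By (3.2), $D$ is bounded in $L^2$, and $(D-\sqrt\tau-N)^+\to0$ in $L^2$.

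Fix $\eta>0$. Since $\mathcal E_\tau\ge0$,
$$\mathcal E_\tau\ge1\{H_\tau\ge\eta\}\sum_tp_t\,\frac{\sum_jq(t,j)^+p_j}{H_\tau}-\frac1\eta\sum_{t,j}q(t,j)^-p_tp_j .\tag{3.9}$$

*The negative part.* By (3.3), $p_j(c+r)\ge p_j(c)\,\phi(d_j+r/\sqrt\tau)/\phi(d_j)$ for $r>0$. Integrating over $r$,
$$\sqrt\tau\,p_j(c)\le\lambda(-d_j)\,P\{L'=j\mid z\}\le(1+d_j^+)\,P\{L'=j\mid z\}.$$
Now $g$ and $g'$ are independent given $z$. Therefore
$$\sqrt\tau\int E\sum_{t,j}q(t,j)^-p_t(c)p_j(c)\,dc\le E\big[q(L,L')^-(1+d^+)\big],$$
where
$$d=[U-x_{L'}(z)]/\sqrt\tau=(U-U')/\sqrt\tau+\langle s',\xi'\rangle .$$
The first term in $d$ has second moment at most 2, by Poincaré's inequality given $z$. The second is distributed like $D$. By (3.5) and the Schwarz inequality, the negative part of (3.9) contributes $o(1)$.

*The positive part.* Fix $z$, $c$ and $t$. The line through $\xi'$ parallel to $s_t$ meets the polyhedron (3.6) in an interval, possibly empty. Let $\omega\le d_t$ be the value of $\langle s_t,\cdot\rangle$ at the upper end. As the line varies, these upper ends sweep out the faces $j$ with $q(t,j)>0$. Projection along $s_t$ multiplies area on face $j$ by $q(t,j)$. Hence
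$$\sqrt\tau\sum_jq(t,j)^+p_j(c)=E[\phi(\omega);\ \text{the interval is nonempty}\mid z].$$
But $\phi(\omega)=\lambda(\omega)\Phi(\omega)$, and $\Phi(\omega)$ is at least the normal measure of the interval. So the right side is at least
$$E[\lambda(\omega);\ U'\le c\mid z]=\lambda(d_t)H_\tau(c)+E[\lambda(\omega)-\lambda(d_t);\ U'\le c\mid z].$$

Divide by $H_\tau(c)$, using $H_\tau\le1$ in the last term. Multiplying by $p_t(c)$, summing over $t$ and integrating over $c$ amounts to substituting $t=L$ and $c=U$. Then $d_t=D$ and $\omega=D-\Theta/\sqrt\tau$. Thus the positive part of (3.9) contributes at least
$$E\Big[\lambda(D)+1\{U'\le U\}\big(\lambda(D-\Theta/\sqrt\tau)-\lambda(D)\big);\ U\in I,\ H_\tau(U)\ge\eta\Big].$$

The variable $H_\tau(U)$ is uniform on $[0,1]$. Also $\lambda(D)\ge\lambda(\sqrt\tau+N)-o(1)$ in $L^1$, and $\lambda(\sqrt\tau+N)$ has $L^2$ norm at most 2. So the last display is at least
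$$E\lambda(\sqrt\tau+N)+R(\tau)-3\big(P\{U\notin I\}+\eta\big)^{1/2}-o(1).$$
Let $n\to\infty$ and then $\eta\to0$. □

(3.10) **Lemma.** (i) *If $\tau=\tau_n\to\infty$ with $\tau<m^2$, then $H_\tau(c)\to G(c)$ in probability, for every $c$.*

(ii) *There are $\tau=\tau_n\in[1,2]$ such that $P\{U'\le U,\ \Theta\ge\varepsilon\}\to0$ for every $\varepsilon>0$.*

*Proof.* By Fubini's theorem,
$$\int_0^\infty E\lambda(\sqrt\tau+N)\frac{d\tau}{\sqrt\tau}=2\int_0^\infty E\lambda(r+N)\,dr=2\int_{-\infty}^\infty\lambda(x)\Phi(x)\,dx=2 .$$
On the other hand, $\int_I\Psi(F)\to\int_IG'\le1$. Integrate (3.7) over $I$, apply (3.8), and then let $I$ increase to the whole line. For any bounded interval $I_0$,
$$\limsup_n\Big\{\int_{I_0}\operatorname{Var}H_{\tau_1}(c)\,dc+\int_{\tau_0}^{\tau_1}R(\tau)\frac{d\tau}{\sqrt\tau}\Big\}\le2-\int_{\tau_0}^{\tau_1}E\lambda(\sqrt\tau+N)\frac{d\tau}{\sqrt\tau}.$$
The right side tends to 0 as $\tau_0\to0$ and $\tau_1\to\infty$.

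The variance of $H_\tau(c)$ is nonincreasing in $\tau$. So $\int_{I_0}E[H_\tau(c)-G(c)]^2dc\to0$ when $\tau\to\infty$. This proves (i), because $H_\tau$ is monotone and $G$ is continuous.

Likewise $\int_1^2R(\tau)\,d\tau\to0$, so $R(\tau_n)\to0$ for some $\tau_n\in[1,2]$. This proves (ii), because $D$ is tight and $\lambda$ is continuous and strictly decreasing. □

Let $B_\varepsilon=[-1,-\varepsilon]\cup[\varepsilon,1-\varepsilon]$ be the set of correlations to be excluded.

(3.11) **Lemma.** *With $\tau$ as in* (3.10)(ii), *$P\{q(L,L')\in B_\varepsilon\}\to0$ for every $\varepsilon>0$.*

*Proof.* Abbreviate $q=q(L,L')$. Negative values are handled by (3.5). If $q>0$, a move which raises site $L$ by $r$ raises site $L'$ by $qr$. So on $\{U'\le U\}$,
$$\Theta\ge[U'-x_L(g')]-(U-U')/q .\tag{3.12}$$
Suppose that $P\{\varepsilon\le q\le1-\varepsilon\}$ stays away from 0 along a subsequence. The idea is to move this event to a place where the right side of (3.12) is positive.

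For $r,r'\ge0$, consider the map
$$(g,g')\mapsto(g+rs/m,\ g'+r's'/m).$$
By (3.3), it preserves $L$ and $L'$. It is therefore one-to-one, and piecewise a translation. It adds $r$ to $U$, adds $r'$ to $U'$, and adds $(1-q)r'$ to $U'-x_L(g')$. It decreases the logarithm of the joint density of $(g,g')$ by
$$\frac{r\langle s,g-\rho g'\rangle+r'\langle s',g'-\rho g\rangle}{m(1-\rho^2)}+\frac{r^2-2\rho qrr'+r'^2}{2\kappa^2}.$$
In the first fraction, the coefficient of $r$ equals $Z_L/m-\rho\langle s,\zeta\rangle/\kappa$, which is tight. By symmetry, so is the coefficient of $r'$.

Hence there is a constant $C$ such that, with probability bounded away from 0, we have $\varepsilon\le q\le1-\varepsilon$, while $U$, $U'$ and these two coefficients lie in $[-C,C]$. Put $r'=2C+1$. By the pigeonhole principle, there is a nonrandom $r\in[0,4C+2]$ such that, still with probability bounded away from 0, we also have
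$$0\le(U+r)-(U'+r')\le\varepsilon^2/2 .$$

On this event the map changes the density by a bounded factor. So the image of the event has probability bounded away from 0. On the image, $U'\le U$, and (3.12) gives $\Theta\ge\varepsilon-\varepsilon/2$. This contradicts (3.10)(ii). □

*Proof of Theorem* (1.7a). The point is that any high site has a fair chance of being nearly the maximizer in a correlated copy of the field. Keep $\tau$ as in (3.11), and put $\bar g=z/\sqrt{1-v}$, a standard normal vector.

Suppose (a) fails. By (3.1), there are $A$, $\varepsilon$ and $p>0$ such that, along a subsequence and with probability at least $p$, some two sites $t,t'$ satisfy
$$x_t(\bar g)\ge-A,\qquad x_{t'}(\bar g)\ge-A,\qquad q(t,t')\in B_\varepsilon .$$
Choose these sites as functions of $\bar g$. Now
$$x_t(g)=x_t(\bar g)-m\big(1-\sqrt{1-v}\big)\langle s_t,\bar g\rangle+\sqrt\tau\,\langle s_t,\xi\rangle ,$$
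and likewise for $x_{t'}(g')$. Use (3.2) and the tightness of $U$ and $U'$. For some constant $C$, with probability at least $p/2$, the sites exist and
$$U-x_t(g)\le C,\qquad U'-x_{t'}(g')\le C .$$

Replace $g$ by $g+rs_t/m$, and $g'$ by $g'+rs_{t'}/m$. On the event just described, the new maximizers $j$ and $j'$ satisfy $1-q(j,t)\le C/r$ and $1-q(j',t')\le C/r$. For a large fixed $r$, it follows that $q(j,j')\in B_{\varepsilon/2}$.

Given $\bar g$, the replacement shifts each of $\xi$ and $\xi'$ by a fixed vector of length $r/\sqrt\tau\le r$. Its likelihood ratio has second moment at most $e^{2r^2}$. By the Schwarz inequality,
$$P\{q(L,L')\in B_{\varepsilon/2}\}\ge(p/2)^2e^{-2r^2}.$$
This contradicts (3.11). □

*Proof of Theorem* (1.7b). There are four steps.

*Step 1. Clusters.* Fix $A$. By part (a) and (3.1), there are $\delta=\delta_n\to0$ such that, with probability tending to one, any two sites with $x_t(g)\ge-A$ have $|q|\le\delta$ or $q\ge1-\delta$. For small $\delta$, the second relation is then an equivalence. Call its classes *clusters*, and call the highest site in a cluster its *leader*.

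The number $J$ of clusters is tight. To see this, use (3.4) with $\tau=1$, and (3.2). If there are $j$ leaders, then with high probability $U'$ exceeds $-A-2$ plus $\kappa$ times the largest of $j$ asymptotically independent standard normals. Since $U'$ is tight, this can only happen with small probability when $j$ is large.

By a diagonal argument, there are $A_n\to\infty$ and $\delta\to0$, with $A_n\le m$, such that the same description holds for the sites with $x_t(g)\ge-A_n$, and
$$A_nJ^2\delta\to0\quad\text{in probability}.\tag{3.13}$$
From now on, clusters are formed at this level. Denote those of $g$ by $C_1,\dots,C_J$, with leaders $\ell_1,\dots,\ell_J$. Take $\tau=\sqrt{A_n}$, so that $\kappa\to\infty$. Let $t_i$ maximize $x_t(g')$ over $C_i$, and put $W_i=x_{t_i}(g')$.

Fix $A$ again. With probability tending to one,

(3.14) the leaders of $g'$ with height at least $-A$ are exactly the sites $t_i$ with $W_i\ge-A$.

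Indeed, the number of such leaders is tight. Apply (3.4) with $g$ and $g'$ interchanged. Since $\tau=o(A_n)$, all these leaders lie in $\bigcup C_i$ with probability tending to one. If such a leader lies in $C_i$, then $t_i$ is at least as high at $g'$ and belongs to the same cluster of $g'$, so the two coincide. Conversely, if $W_i\ge-A$, the leader of the $g'$-cluster of $t_i$ has correlation at least $1-\delta$ with $t_i$. It therefore lies in $C_i$, and equals $t_i$.

*Step 2. The clusters move independently.* Condition on $g$. By (3.4), $W_i-\kappa\langle s_{\ell_i},\zeta\rangle$ is a function of $\zeta$ with Lipschitz constant at most $\kappa\sqrt{2\delta}$. Let $c_i$ be its mean.

Let $\Sigma$ be the correlation matrix of the leaders. Write the vector of the $\langle s_{\ell_i},\zeta\rangle$ as $\Sigma^{1/2}(N_1,\dots,N_J)$, with independent standard normal $N_i$. In the Hilbert–Schmidt norm, $\|\Sigma^{1/2}-I\|\le\|\Sigma-I\|\le J\delta$. By Poincaré's inequality,
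$$E\Big[\sum_i(W_i-c_i-\kappa N_i)^2\Bigm|g\Big]\le6\kappa^2J^2\delta,$$
which tends to 0 in probability by (3.13).

Combine this with (3.14) and (1.6). Above any fixed level, the labels and heights of the leaders of $g'$ agree, up to errors which tend to 0 in probability, with the points
$$\big(a(\ell_i),\ c_i+\kappa N_i\big).\tag{3.15}$$
These points are independent given $g$.

*Step 3. The intensity factors.* Put $\pi_i(x)=1-\Phi((x-c_i)/\kappa)$. Since $P\{U'\le x\mid g\}=E[H_\tau(x)\mid g]$, Step 2 and (3.10)(i) show that
$$\prod_i[1-\pi_i(x)]\to G(x)\quad\text{in probability, for each }x .$$
For $x'>x$,
$$\max_i\pi_i(x)\le\max_i\pi_i(x')+(x'-x)/\kappa\le1-G(x')+o_P(1).$$
Hence $\max_i\pi_i(x)\to0$, and then $\sum_i\pi_i(x)\to e^{-x}$, both in probability.

For $B\subset S$, let $\Lambda_B(x)$ be the sum of $\pi_i(x)$ over those $i$ with $a(\ell_i)\in B$. The function
$$[1-\Phi(u)]\,e^{u^2/2}=\int_0^\infty e^{-ur}\phi(r)\,dr$$
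is log-convex. Consequently
$$x\mapsto\Lambda_B(x)\exp\{x+x^2/(2\kappa^2)\}$$
is convex. On any fixed interval $[-r,r]$, it lies between 0 and 2 for all $B$, with probability tending to one. Since $r$ can be arbitrarily large, the function is asymptotically constant on bounded sets.

Define a random measure on $S$ by $\nu_g(B)=\Lambda_B(0)$. Its total mass tends to 1 in probability, and
$$\sup_B|\Lambda_B(x)-\nu_g(B)e^{-x}|\to0\quad\text{in probability}.$$
Now apply the Poisson approximation for independent rare events. Given $g$, the points (3.15) above any fixed level are asymptotically a Poisson process, with intensity $\nu_g(d\alpha)\,e^{-x}dx$. As usual, this conditional statement holds in probability.

*Step 4. The intensity is not random.* Let $w$ be continuous on $S$, with $1\le w\le2$. Put
$$f_n(g)=-\log P\{x_t(g')+\log w(a(t))\le0\text{ for all }t\mid g\}.$$
This is a nonnegative convex function of $g$, by (1.9). By (1.6), $w(a(t))$ is asymptotically constant on each cluster, so only the leaders of $g'$ matter. Steps 2 and 3 give
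$$f_n(g)=\int w\,d\nu_g+o_P(1).$$
In particular, $P\{f_n(g)\le3\}\to1$. By Lemma (1.10), $\int w\,d\nu_g$ is asymptotically nonrandom.

Since $S$ is compact, every subsequence has a further subsequence along which $\nu_g$ converges in probability to a nonrandom probability $\nu^*$. Along it, the labels and heights of the leaders of $g'$ converge to the Poisson process with intensity $\nu^*(d\alpha)\,e^{-x}dx$. The same holds for $g$, which has the same law. Arranged by height, the points of this process are $(\alpha_i,-\log\Gamma_i)$, with independent labels of law $\nu^*$.

Finally, return to $Y$. The limiting heights are finite and distinct. By (3.1) and induction on $i$, the peak $L_i$ lies in the $i$th highest cluster with probability tending to one, and $m(Y_{L_i}-b)$ differs from the height of its leader by $o_P(1)$. By (1.6), the two labels are asymptotically equal. The case $i=1$ identifies $\nu^*$ as $\nu$, so the whole sequence converges. □

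## 4. Bias and Density Estimates

The law of the location determines the effect of any further regular bias of order $1/m$. Equivalently, it determines the coverage of a one-sided band whose width varies regularly by that order.

(4.1) **Corollary.** *Assume* (1.1–5). *Let $u(t)$ be real constants which are uniformly bounded, and regular in the sense of* (1.6). *Then for each $x$,*
$$P\{Y_t+u(t)/m\le b+x/m\text{ for all }t\}-\exp\{-e^{-x}Ee^{u(L_1)}\}\to0 .$$

*Proof.* Use $u$ as the label, and pass to a subsequence along which $u(L_1)$ converges in law to some $\nu$. By (1.7), $\max_t[m(Y_t-b)+u(t)]$ converges in law to $\max_i(\alpha_i-\log\Gamma_i)$. The number of these terms above $x$ is Poisson, with mean $e^{-x}\int e^\alpha\,\nu(d\alpha)$. □

When distinct sites are never almost perfectly correlated, the labels can be arbitrary.

(4.2) **Corollary.** *Assume* (1.1–5), *and suppose $q(t,t')\le1-\delta$ for all $t\ne t'$, where $\delta>0$ is fixed. Then the $j$ largest values of $m(Y_t-b)$ converge jointly in law to $-\log\Gamma_1,\dots,-\log\Gamma_j$. Furthermore,*
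$$\sup_{B\subset T}\ \sup_x\ \big|P\{L_1\in B,\ m(Y_{L_1}-b)\le x\}-P\{L_1\in B\}\,G(x)\big|\to0 .$$

*Proof.* By (1.7a), the first $j$ peaks are the $j$ highest sites, with probability tending to one. Every labeling is regular. Apply (1.7b) along subsequences, taking the label to be the indicator of a worst set $B$. □

Now draw a sample $X_1,\dots,X_k$ from a density on the line, and consider an estimate
$$\hat f(t)=k^{-1}\sum_{i=1}^kK(t,X_i),\qquad t\in T .$$
The function $K$ depends on a width $h\to0$. Histograms, frequency polygons, kernel estimates and linear wavelet estimates have this form. Let
$$Y_t=[\hat f(t)-\theta_t]/w(t),$$
where the $\theta_t$ are any constants, such as the values of the density, and the $w(t)$ are positive weights. Let $q$ be the correlation function of $\hat f$, and put $m=(2\log1/h)^{1/2}$.

(4.3) **Proposition.** *Suppose that, uniformly in $t\in T$ and for some constant $C$, the total variation of $K(t,\cdot)$ is at most $C/h$, the weight $w(t)$ is at least $(Ckh)^{-1/2}$, and the standard deviation of $\hat f(t)$ is $(1+o(1))w(t)$. Suppose that*
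$$kh/(\log1/h)^3\to\infty .$$
*Then* (1.3) *holds on a suitable probability space. So if* (1.2) *and* (1.4) *hold, the conclusions of* (1.7) *and* (4.1) *follow.*

*Proof.* By [13], there is a Brownian bridge such that the centered empirical distribution function differs from $k^{-1/2}$ times the time-changed bridge by $O_P(k^{-1}\log k)$, uniformly. Integrate by parts against $K(t,\cdot)$. This gives the representation in (1.3), with
$$\max_t|e_t|=O_P\big((kh)^{-1/2}\log k\big).$$
Since $\log k=\log(kh)+\log(1/h)$, the growth condition makes this $o_P(1/m)$. □

The growth condition is the one in [9]. Condition (1.2) is automatic if $T$ has at most $h^{-1-o(1)}$ points. For the unweighted deviation of a histogram, take $w$ constant, and let $T$ consist of the cells in a slowly shrinking neighborhood of the mode. Distinct cells are negatively correlated, so (4.2) applies. Thus the independence asserted in [9, (1.14)] follows from the limit law for the size, once the maximum is known to occur near the mode.

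## 5. Examples

In the first two examples, $Y=Z$ and $\ell=(2\log n)^{1/2}$. The $\xi$'s, the $\eta$'s and $N$ are independent standard normal variables.

(5.1) *Example.* The scale cannot be left free. Let
$$Z_{ij}=(\xi_i+\eta_{ij})/\sqrt2,\qquad i\le n,\quad j\le n^4 .$$
This is a two-level random energy model [5]. For a suitable $b$, the variable $\sqrt2\,\ell(\max Z-b)$ converges in law to $\max_i(-\log\Gamma_i+\gamma_i/2)$, where the $\gamma_i$ are independent with law $G$. This limit is a translate of $G$. So (1.4) holds with $m=\sqrt2\,\ell$.

However, $E\max Z$ is asymptotic to $3m/2$, which violates (1.2). The second best site in the winning row is within $O_P(1/m)$ of the maximum, and its correlation with the best site is $\frac12$. So (1.7a) fails.

(5.2) *Example.* The form of the limit cannot be left free. Take $2n$ sites. On the first $n$, let $Z_i=\xi_i$. On the others, following Mittal and Ylvisaker [17], let
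$$Z_{n+i}=(1-\ell^{-2})^{1/2}\eta_i+N/\ell .$$
Condition (1.2) holds with $m=\ell$. Given $N$, the normalized values in the two groups converge to independent Poisson processes, with intensities $e^{-x}dx$ and $We^{-x}dx$, where $W=e^{N-1/2}$.

In the limit, given $N$, the maximum has law $G$ shifted by $\log(1+W)$. Independently, it falls in the second group with probability $W/(1+W)$. Both quantities increase with $W$. So the location and size are asymptotically dependent, although all correlations between distinct sites tend to 0.

(5.3) *Example.* Asymmetry at the mode does not produce dependence. Consider the histogram under the conditions of [9, (4.12)], for a density which falls away from its mode with the same exponent on both sides, but with different coefficients. The discussion following [9, (4.9)] indicates that location and size are then dependent. However, [9, (4.12)] itself shows that the maximum occurs near the mode and satisfies (1.4). So by (4.2) and (4.3), location and size are asymptotically independent.

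This can be checked directly. The maxima on the two sides are asymptotically independent translates of $G$, and the larger of two such variables is independent of which one is larger. The flatter side wins more often, but the limiting law of the winning value is the same on both sides.

## References

1. Beliaev, D., Hegde, A.: High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434 (2026)
2. Berman, S.M.: Limit theorems for the maximum term in stationary sequences. Ann. Math. Statist. **35**, 502–516 (1964)
3. Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. Ann. Statist. **1**, 1071–1095 (1973)
4. Biskup, M., Louidor, O.: Extreme local extrema of two-dimensional discrete Gaussian free field. Comm. Math. Phys. **345**, 271–304 (2016)
5. Bovier, A., Kurkova, I.: Derrida's generalised random energy models 1: models with finitely many hierarchies. Ann. Inst. H. Poincaré Probab. Statist. **40**, 439–480 (2004)
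6. Chatterjee, S.: Chaos, concentration, and multiple valleys. arXiv:0810.4221 (2008)
7. Ding, J., Eldan, R., Zhai, A.: On multiple peaks and moderate deviations for the supremum of a Gaussian field. Ann. Probab. **43**, 3468–3493 (2015)
8. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
9. Freedman, D., Diaconis, P.: On the maximum deviation between the histogram and the underlying density. Z. Wahrscheinlichkeitstheorie verw. Gebiete **58**, 139–167 (1981)
10. Giné, E., Koltchinskii, V., Sakhanenko, L.: Kernel density estimators: convergence in distribution for weighted sup-norms. Probab. Theory Related Fields **130**, 167–198 (2004)
11. Giné, E., Nickl, R.: Confidence bands in density estimation. Ann. Statist. **38**, 1122–1170 (2010)
12. Hu, Y.: Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. J. Theoret. Probab. **10**, 835–848 (1997)
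13. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrscheinlichkeitstheorie verw. Gebiete **32**, 111–131 (1975)
14. Leadbetter, M.R., Lindgren, G., Rootzén, H.: Extremes and Related Properties of Random Sequences and Processes. New York: Springer 1983
15. Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. **49**, 885–899 (2013)
16. Liggett, T.M.: Random invariant measures for Markov chains, and independent particle systems. Z. Wahrscheinlichkeitstheorie verw. Gebiete **45**, 297–313 (1978)
17. Mittal, Y., Ylvisaker, D.: Limit distributions for the maxima of stationary Gaussian processes. Stochastic Process. Appl. **3**, 1–18 (1975)
18. Nazarov, F.: On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. **1807**, 169–187. Berlin: Springer 2003
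19. Ota, H.: Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233 (2026)
20. Panchenko, D.: The Sherrington–Kirkpatrick Model. New York: Springer 2013
21. Piterbarg, V.I.: Asymptotic Methods in the Theory of Gaussian Processes and Fields. Providence: Amer. Math. Soc. 1996
22. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
23. Subag, E., Zeitouni, O.: The extremal process of critical points of the pure $p$-spin spherical spin glass model. Probab. Theory Related Fields **168**, 773–820 (2017)
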